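# The feasible primal-dual Newton method with fixed fraction-to-the-boundary steps can be exponentially slow on linear programs

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The step rule used in implementations of interior-point algorithms is analysed without a neighbourhood or a potential function.
- With fixed centering and a step fraction above 12/13, the feasible Newton method has no iteration bound polynomial in the dimension and in the logarithms of the accuracy and the initial centrality.
- The hard instances are linear programs with real data, so their handicap is zero.

**Abstract.** Implementations of interior-point algorithms (IPAs) usually ignore the neighbourhood of the central path and step a fixed fraction of the way to the boundary. We prove that this can destroy polynomial iteration complexity, even for linear programming and even if all iterates are feasible. We consider the classical Newton direction, a fixed centering parameter $\sigma\in(0,1)$ and a fixed fraction $\gamma\in(12/13,1)$, such as $0.95$ or $0.9995$. For every sufficiently large $n$ there is a linear program with $n$ variables and real data, and a strictly feasible starting point, for which every step length in exact arithmetic is at most $2^{-n^c}$. Here $c>0$ is an absolute constant. The starting point is far from the central path, but its complementarity products are at least $2^{-n}$ times their average. A potential-based line search along the same direction is therefore polynomial from that point. The result holds for common and for separate primal and dual step lengths.

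*Keywords:* Interior-point algorithm; Linear complementarity problems; Fraction-to-the-boundary rule; Lower complexity bound

## 1. Introduction

Polynomial bounds for IPAs are known for linear programming (LP) and for linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices, where they also depend on the handicap $\kappa$ [1]. This dependence was recently improved by E.-Nagy and Végh [2] and by Ma, Végh and Vladu [3]. Such analyses control the iterates by a neighbourhood of the central path or by a potential function.

Implementations usually omit this control. The work of Illés, Rigó and Török [4] shows the difference clearly. They prove polynomiality of a predictor-corrector IPA for a class of algebraically equivalent transformations (AETs), a technique due to Darvay [5]. Their implemented version disregards the neighbourhood and takes $0.95$ of the largest feasible step. Steps of this kind have been standard since the early primal-dual codes [6,7]. We ask whether this step rule preserves polynomiality in the most basic case: LP, feasible iterates and the classical direction.

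Kojima, Megiddo and Mizuno [8] proved convergence and polynomiality for other step rules that use only the distances to the boundary. Todd and Ye [9] gave a lower bound of order $n^{1/3}$ for long-step algorithms. The exponential bound of Allamigeon et al. [10] concerns strong polynomiality and is compatible with polynomial dependence on the logarithm of the gap reduction. Failures of convergence are known for other directions, namely primal affine scaling [11] and a Mehrotra-type corrector method [12]. We know of no superpolynomial lower bound for the feasible Newton method with fixed centering and a fixed step fraction.

We prove such a bound for every fraction $\gamma\in(12/13,1)$ and every centering parameter $\sigma\in(0,1)$. On our instances every halving of the duality gap takes at least a constant times $2^{n^c}$ iterations, so the algorithm never recovers from its starting point. The complementarity products of that point are at least $2^{-n}$ times their average. The potential-reduction algorithm [7, Chapter 4] uses the same direction, and from this point it needs only $O(n^2+(n/\sigma)\log((\mathbf x^0)^T\mathbf s^0/\epsilon))$ iterations. Thus the step rule alone causes the loss.

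The result concerns exact arithmetic and real data, and we give no bound on the bit length. The iteration studied is the corrector step of [4, Algorithm 5.1] with the AET function $\varphi(t)=t$, applied repeatedly. Interleaved predictor steps are not covered.

We prescribe the step lengths first and construct the LP afterwards. Each pair $(x_i,s_i)$ follows its own periodic orbit, up to scaling. A collection of orbits comes from an LP if a certain sum of matrices vanishes. We show that no linear functional separates the available matrices from zero, and a theorem of Kane [13] then gives an exact zero sum with few terms. Recovering an instance from inner products of its iterates is familiar from performance estimation [14]. Iterates that repeat up to scaling also underlie the counterexample in [11].

Section 2 presents the algorithm and the reduction to periodic orbits. Section 3 constructs the orbits, and Section 4 rules out separating functionals. Section 5 proves the lower bound, and Section 6 lists open questions.

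## 2. The algorithm and its periodic orbits

### 2.1. The fraction-to-the-boundary algorithm

The LCP asks for $\mathbf x,\mathbf s\ge\mathbf 0$ with $-M\mathbf x+\mathbf s=\mathbf q$ and $\mathbf x\mathbf s=\mathbf 0$. Products of vectors are componentwise, and $\mathbf e$ is the all-ones vector.

**Algorithm 2.1.**

*Input:* a strictly feasible $(\mathbf x,\mathbf s)$, parameters $\sigma,\gamma\in(0,1)$, a cap $\bar\alpha\ge1$ and an accuracy $\epsilon>0$.

*While* $\mathbf x^T\mathbf s>\epsilon$:

1. Put $\mu=\sigma\mathbf x^T\mathbf s/n$.
2. Solve $-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0$, $\ \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mu\mathbf e-\mathbf x\mathbf s$.
3. Let $\alpha_x$ and $\alpha_s$ be the largest steps that keep $\mathbf x$ and $\mathbf s$ nonnegative.
4. Move along $(\Delta\mathbf x,\Delta\mathbf s)$ with step length $\alpha=\min\{\bar\alpha,\gamma\alpha_x,\gamma\alpha_s\}$.

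We use LPs given by a subspace $\mathcal L\subseteq\mathbb R^n$:

$$\min\{\mathbf c^T\mathbf x:\ \mathbf x\in\mathcal L,\ \mathbf x\ge\mathbf 0\},\qquad\text{with dual slacks }\mathbf s\in\mathbf c+\mathcal L^\perp,\ \mathbf s\ge\mathbf 0.\tag{1}$$

Exchanging $x_i$ and $s_i$ for the indices of a basis turns (1) into an LCP with a skew-symmetric matrix. Algorithm 2.1 is invariant under this exchange, and each iteration multiplies the gap by $1-\alpha(1-\sigma)$. The variant with separate step lengths uses $\min\{\bar\alpha,\gamma\alpha_x\}$ for the primal variables of (1) and $\min\{\bar\alpha,\gamma\alpha_s\}$ for the dual slacks.

### 2.2. Periodic orbits

Fix a $K$-periodic sequence $\alpha_k\in(0,1)$ and put $\lambda_k=1-\alpha_k(1-\sigma)$.

**Definition 2.1.** An *orbit* is a $K$-periodic sequence of pairs of positive numbers $(x_k,s_k)$ such that

$$\lambda_ks_kx_{k+1}+x_ks_{k+1}=(2-\alpha_k)x_ks_k+\alpha_k,\tag{2}$$

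$$\lambda_kx_{k+1}\ge(1-\gamma)x_k,\qquad s_{k+1}\ge(1-\gamma)s_k.\tag{3}$$

The first lemma assembles orbits into a run of the algorithm.

**Lemma 2.1.** *Suppose that $n$ orbits satisfy*

$$\sum_{i=1}^n x^{(i)}_js^{(i)}_k=n/\sigma\qquad\text{for all }j,k.\tag{4}$$

*Suppose also that, for every $k$, each inequality in (3) is tight for some orbit. Then there are an LP (1) and a strictly feasible starting point for which Algorithm 2.1 takes the step lengths $\alpha_0,\alpha_1,\dots$. The same holds with separate step lengths. At iteration $k$, the ratio of the $i$-th product to the average product is $\sigma x^{(i)}_ks^{(i)}_k$.*

**Proof.** Put $\mu_k=\lambda_0\cdots\lambda_{k-1}$, $\mathbf x^k=\mu_k(x^{(i)}_k)_i$ and $\mathbf s^k=(s^{(i)}_k)_i$. Let $\mathcal L$ be the span of the $\mathbf x^k$, and let $\mathbf c=\mathbf s^0$. By (4), $\mathbf s^k-\mathbf c\in\mathcal L^\perp$ and $\sigma(\mathbf x^k)^T\mathbf s^k/n=\mu_k$. By (2), the difference of consecutive points, divided by $\alpha_k$, solves the Newton system. That solution is unique. Tightness in (3) gives $\gamma\alpha_x=\gamma\alpha_s=\alpha_k$. □

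To solve (4) we use the following theorem of Kane [13, Theorem 4]. Consider a path-connected space with a Borel probability measure, and an $m$-dimensional space of bounded continuous functions of mean zero, $m\ge1$. Suppose that $\sup\phi/|\inf\phi|\le B$ for all its nonzero members. Then, for every integer $\nu>(m-1)(B+1)$, there are $\nu$ points, not necessarily distinct, over which every member sums to zero.

**Lemma 2.2.** *Let $\mathcal Y\subseteq\mathbb R^m$ be path-connected, with $\|y\|\le R$ on $\mathcal Y$. Suppose that $\sup_{y\in\mathcal Y}\langle H,y\rangle\ge\delta>0$ for every unit vector $H$. If $b\in\mathbb R^m$ and the integer $\nu$ exceeds $(5mR+2\|b\|)/\delta$, then $b$ is a sum of $\nu$ elements of $\mathcal Y$.*

**Proof.** The point $b/\nu$ has norm at most $\delta/2$, so it is the mean of a finitely supported probability measure on $\mathcal Y$. For a unit vector $H$, the function $\langle H,y-b/\nu\rangle$ has supremum at most $2R$ and infimum at most $-\delta/2$. Apply Kane's theorem with $B=4R/\delta$. □

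## 3. Construction of the orbits

### 3.1. Step lengths and coordinates

Let $\tau\in(0,1/2]$ be an absolute constant, to be fixed in Proposition 4.6. Let $h$ be an integer that is large in terms of $\tau$, $\gamma$, $\sigma$ and all other constants. Put

$$\ell=\lfloor2^{\tau h}\rfloor,\qquad N=100\ell,\qquad J=2^h,\qquad\omega=J^22^{-\ell},\qquad\rho=37/169.$$

The step lengths are arranged as follows.

- A *block* of *level* $f$ has $h$ *short* steps of lengths $\frac{12}{13}\rho^kf$, $0\le k<h$, followed by one *medium* step of length $f/4$. The short steps sum to less than $13f/11$.
- A *round* has $\ell$ blocks of levels $\omega,\omega/2,\dots,2^{1-\ell}\omega$, followed by one *long* step of length $\omega$. The long step is assigned the level $2^{-\ell}\omega=(\omega/J)^2$.
- The period has $N$ rounds, indexed modulo $N$.

Thus $\alpha_k\le\omega$ and $K=\ell^{O(1)}$. Short and medium steps are called *inner*. The letter $f$ denotes the level of the current step.

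Constants in $O$, $\Omega$ and $\asymp$ are absolute and independent of $\tau$. A quantity is

- *moderate* if its absolute value is at most $2^{O(h)}$;
- *small* if its absolute value is at most $\ell^{O(1)}2^{-\Omega(h)}$;
- *negligible* if its absolute value is at most $2^{-\Omega(\ell)}$.

A moderate multiple of a negligible quantity is negligible.

We describe a $K$-periodic sequence $u$ by a vector $\hat u\in\mathbb R^K$. Its *inner coordinate* for an inner step $k$ is

$$\hat u_k=(u_{k+1}-u_k)\sqrt f/\alpha_k.$$

Its *round coordinate* for round $i$ is the value of $u/J$ at the beginning of that round. The corresponding unit vectors are $e_k$ and $E_i$, and $E=\sum_iE_i$. A *medium vector* is $e_k$ for a medium step $k$. A *block vector* is the sum of the $e_k$ over one block.

The map $u\mapsto\hat u$ is a linear bijection. Hence (4) says that the matrices

$$F=\hat x\hat s^T-\frac{EE^T}{\sigma J^2}$$

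of the $n$ orbits sum to zero. For matrices we use the Frobenius norm and write $H(u,v)=u^THv$.

The next lemma records the linear relations forced by (2).

**Lemma 3.1.** *The matrices $F$ of all orbits lie in a subspace $\mathcal V$ with the following property. Let $H\in\mathcal V$ have norm one and symmetric part $S$. Then $S(E_i,E_{i+1}-E_i)$ is negligible, and so is $S(e_k,E_i)$ for every inner step $k$ of round $i$.*

**Proof.** Consider the bilinear forms

$$R_k(u,v)=\lambda_k(u_{k+1}-u_k)v_k+u_k(v_{k+1}-v_k)+\sigma\alpha_ku_kv_k.$$

Equation (2) says that $R_k(x,s)=\alpha_k=R_k(1,1)/\sigma$. So $F$ is orthogonal to the matrix of $R_k$ in our coordinates. Let $\mathcal V$ be the orthogonal complement of these matrices.

During round $i$, the functional $u_k/J$ is the $i$-th round coordinate plus negligible multiples of inner coordinates. For an inner step, the matrix of $R_k\sqrt f/(J\alpha_k)$ is therefore $e_kE_i^T+E_ie_k^T$, up to a negligible error. For a long step, the matrix of $R_k/J^2$ is $E_{i+1}E_i^T+E_iE_{i+1}^T-2E_iE_i^T$, up to a negligible error. □

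### 3.2. A symmetric model

All step lengths are negligible, so we first replace (2) by

$$sx^++xs^+=2xs+\alpha,\qquad\text{that is,}\qquad x^+=x\Big(2-\frac{s^+}s\Big)+\frac\alpha s.\tag{5}$$

This equation is symmetric in $x$ and $s$. With $v=\sqrt{xs}$ and $r=\frac12\log(x/s)$, it gives

$$v^+=\frac{v+\alpha/(2v)}{\cosh(r^+-r)},\qquad\text{and}\qquad\hat x_k=\frac{\sqrt f}{s}-\frac xs\,\hat s_k\ \text{ for inner steps.}\tag{6}$$

A step is *allowed* if $x^+\ge x/13$ and $s^+\ge s/13$. This holds whenever $1/13\le s^+/s\le25/13$, and whenever $|r^+-r|\le3/2$. An allowed step satisfies $x^+s^+\ge\alpha/26$.

The *rest path* has $\bar s=\sqrt\omega$ throughout even rounds and $\bar s=\frac32\sqrt\omega$ throughout odd rounds. The factors $2-s^+/s$ at its long steps are $1/2$ and $4/3$. Their product is less than one, so (5) has a periodic solution $\bar x\asymp\sqrt\omega$.

The *return rule* keeps $s$ fixed at inner steps. At a long step it takes

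$$s^+=\operatorname{median}\Big\{\vartheta s,\ \bar s^+,\ \tfrac32s+\omega/x\Big\},$$

where $\vartheta=3/2$ in even rounds and $\vartheta=1/2$ in odd rounds. The rule is continuous in the state, and the rest path obeys it.

Fix $\Lambda=2^{C_1h}$, where the absolute constant $C_1$ is large enough for the explicit segments used below.

**Definition 3.1.** A *segment* is a sequence of allowed steps that starts on the rest path at the beginning of a round, lasts at most $90\ell$ rounds, and satisfies throughout

$$\sqrt f/\Lambda\le x,s\le\Lambda,\qquad x\le\Lambda s,\qquad|\hat x_k|,|\hat s_k|\le\Lambda.$$

A *path* is a segment followed by the return rule, until $K$ steps have been made in total. The last step of the segment may also be replaced by a convex combination of itself and the step given by the rule. The *mirror* of a path is obtained by exchanging $x$ and $s$.

The following lemma shows that every path returns to rest.

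**Lemma 3.2.** *All steps of a path are allowed. Its values, its coordinates and the numbers $\sqrt{\omega f}/\min\{x,s\}$ are moderate. During its last round and at its end, $s=\bar s$ and $x=(1+O(\omega))\bar x$.*

**Proof.** The rule gives $x^+\ge x/2$ and $s^+\ge s/2$. Convex combinations of allowed steps are allowed.

Let $f$ be the level of the last step of the segment. From there until the next long step, neither variable falls by more than a factor 13, and $x$ grows by at most a moderate multiple of $\sqrt f$. Hence $x/s$ is moderate at that long step. The rule then gives

$$s^+\ge\min\{\sqrt\omega,\tfrac32s+\omega/x\}\ge\sqrt\omega\,\min\{1,\sqrt{s/x}\}.\tag{7}$$

So $\sqrt\omega/s^+$ is moderate. This also holds if the long step is the combined last step, because it holds for both of its constituents.

Afterwards $s^+\ge\min\{s,\sqrt\omega\}$, so the inner coordinates stay moderate by (6). At long steps $x^+\le(2-\vartheta)x+\omega/s$, and two consecutive factors $2-\vartheta$ have product $3/4$. Thus $x$ stays moderate.

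The ratio $s/\bar s$ moves monotonically towards one, by a factor of at least $4/3$ every two rounds, until it equals one. Hence $s$ is moderate, and $s=\bar s$ after $3\ell$ rounds. Then $x-\bar x$ shrinks by the factor $2/3$ every two rounds. After $6\ell$ further rounds it is at most $\omega^{3/2}$ in absolute value.

Finally, $xs\ge\omega/26$ after the first long step of the return. This gives the remaining lower bound on $x$. □

We can now correct a path to an exact orbit.

**Lemma 3.3.** *Let $\gamma>12/13$. Every path, and every mirror of a path, determines an orbit whose values differ from its own by factors $1+O(K\omega)$. The coordinates of the two differ negligibly. The orbits obtained from paths form a path-connected set, and so do those obtained from mirrors.*

**Proof.** Keep the numbers $r_0,\dots,r_{K-1}$ of the path, extend them periodically, and put $d_k=r_{k+1}-r_k$. In terms of $u=\log v$, equation (2) reads $u_{k+1}=\psi_k(u_k)$, where

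$$\psi_k(u)=\log\frac{(2-\alpha_k)e^u+\alpha_ke^{-u}}{\lambda_ke^{d_k}+e^{-d_k}}.$$

We have $|\psi_k'|<1$. The path satisfies each of these equations with error $O(\alpha_k)$, including the closing long step. At that step $v^2\asymp\omega=\alpha_k$, so $|\psi_k'|\le1-\Omega(1)$ nearby. The composition of the $\psi_k$ is therefore a uniform contraction near the initial value and moves that value by $O(K\omega)$. It has a fixed point within $O(K\omega)$. This fixed point is unique and depends continuously on the $r_k$.

We obtain a periodic solution $e^{\eta_k}(x_k,s_k)$ of (2), with $\eta_k=O(K\omega)$. It satisfies (3) because $1-\gamma<1/13$. Since $1-\psi_k'=O(\alpha_k/(x_ks_k))$ near the path,

$$\eta_{k+1}-\eta_k=O(\alpha_k)+O\big(K\omega\alpha_k/(x_ks_k)\big).$$

The inner coordinate $\hat x_k$ thus changes by $O(K\omega|\hat x_k|+x_k\sqrt f+K\omega\sqrt f/s_k)$. This is negligible by Lemma 3.2. The same holds for $\hat s_k$ and for the round coordinates.

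Moving the weight of the last step from the segment to the rule shortens the segment continuously by one step. Repeating this connects every path to the rest path. The orbit of the rest path does not depend on the starting round. Mirrors are treated in the same way. □

### 3.3. Technical lemmas

The first technical lemma describes the return from low values. Define $g_i$ to be supported on the rounds $i+1,\dots,i+10\ell$. Its first entry is one, and successive entries are multiplied by the factors $2-\bar s^+/\bar s$ of the rest path.

**Lemma 3.4.** *Suppose that a segment ends in round $i$ before the long step, and that all its values are at most a moderate multiple of $\sqrt\omega$. Let $(x,s)$ be the state of its path just before that long step. Up to negligible errors, the round parts of $\hat x$ and $\hat s$ are $\frac{\omega}{Js}g_i$ and zero. In later rounds the inner coordinates of $\hat s$ vanish. Those of $\hat x$ are constant on each block and are $O(1+\sqrt{x/s})$.*

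**Proof.** If the rule takes $s^+=\bar s^+$, then $x^+$ equals $\omega/s$ up to a negligible error, and (5) gives the round parts. Otherwise $\max\{x,s\}\ge\frac23\sqrt\omega$. Then $\sqrt\omega/s$ is moderate, so both the round parts and $\omega/(Js)$ are negligible. The last two claims follow from (6) and (7). □

**Descents.** A *descent* in round $i$ follows the rest path in round $i-1$. In round $i$ it keeps $s$ fixed at short steps, and multiplies $s$ alternately by $7/4$ and $2/7$ at medium steps. It ends before the long step.

The factors for $x$ in (5) are $1/4$ and $12/7$, with product $3/7<1/2$. Hence $x\asymp s\asymp\sqrt f$ in round $i$, and all coordinates of the path are $O(1)$. We use two perturbations, both of which preserve these estimates.

- **(D1)** Multiply $s$ by $1.01$ at the states preceding the steps of one block. Up to negligible errors, $\hat x$ changes by a multiple of that block vector, with coefficient of size $\asymp1$, plus $O(1)$ multiples of medium vectors.
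- **(D2)** Choose an inner step $k$ of round $i$, of level $f$, and let $|\xi|$ be below a suitable constant. Subtract $\xi\alpha_k/\sqrt f$ from $s$ at all states of round $i$ up to the one preceding step $k$. Up to negligible errors, $\hat s$ changes by $\xi e_k$, and each coordinate of $\hat x$ changes by $O(\xi)$.

Both statements follow from (5), (6) and Lemma 3.4. In (D2), the factors in (5) change by $O(\xi)$, so their product over two blocks stays below $1/2$. Perturbation (D2) can also be applied after (D1).

**Pulses.** A *pulse born in round $i+1$* is a descent in round $i$ followed by the long step

$$x^+=s^+=\frac{2xs+\omega}{x+s}\asymp J.$$

The pulse is *alive* from then until its segment ends. While it is alive, $\alpha/s$ is negligible. We keep $s$ fixed except for the following operations, whose effects are stated up to negligible errors.

- A *move* $p$, with $|p|\le1/2$, multiplies $(x,s)$ by $(1+p,1-p)$ at a long step. We make at most $O(h)$ moves.
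- A *tilt* $p$ in round $j$ is a move $p$ at the end of round $j-1$, followed by a move $-p$ at the end of round $j$. It multiplies all later round coordinates by $1-p^2$.
- *Noise* $\xi$ is a moderate vector on the inner steps of living rounds. We set $\hat s_k=-\xi_k$ and restore the planned value of $s$ at the next long step. By (6), $\hat x_k=(x/s)\xi_k$, and the other coordinates are unchanged.

After the segment ends, the rule makes alternate moves $\pm1/2$ until both variables are negligible. Apart from noise, all inner coordinates of a pulse are $O(1)$. A pulse living for $60\ell$ rounds can be placed so that any two given rounds lie well inside its life.

The next lemma prepares an exact initial state for a block.

**Lemma 3.5.** *For every block there is a segment ending at its beginning with $xs=f$ and $x\asymp s$. Its values are $O(\sqrt\omega)$, its coordinates are $O(1)$, and $s$ is fixed at short steps.*

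**Proof.** We change $s$ at the long steps of a constant number of preceding rounds, and then at each medium step of the current round. Let $u=v/\sqrt f$ just after such a step. Initially $1\le u=O(1)$, if we start on the rest path in an odd round.

While $s$ is fixed, each step adds $\alpha$ to $xs$. The inner steps of a round sum to less than $2.87\omega$. By (6), the choice $|r^+-r|=3/2$ makes the next value of $u$ at most

$$\frac{\sqrt2\,\big(z+1/(8z)\big)}{\cosh(3/2)},\quad z^2=u^2+\tfrac{13}{11},\qquad\text{or}\qquad\frac{z+1/(2z)}{\cosh(3/2)},\quad z^2=u^2+2.87.$$

These are the bounds for a medium and a long step, respectively. Both are below $0.95u$ for $u\ge1$, whereas $r^+=r$ gives a value above one.

Choose $|r^+-r|\le3/2$ so that the next $u$ is as close to one as possible. After a constant number of rounds, $u=1$ at every stage. The chosen size is at least $\operatorname{arcosh}\sqrt{25/13}>0.8$. Between two choices, $r$ rises by at most $\frac12\log3.87<0.7$. Taking the sign of $r^+-r$ opposite to that of $r$ therefore keeps $r$ bounded. □

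We also need orbits that determine the ratio test.

**Lemma 3.6.** *Let $\gamma>12/13$. For every $k$, each inequality in (3) is tight for some orbit with moderate coordinates. All products $x_js_j$ of this orbit are at least $\min_l\alpha_l$ times a positive constant depending on $\gamma$.*

**Proof.** Follow a descent up to step $k$ if this step is inner, and the rest path if it is long. Take $s^+=\theta s$ at step $k$, with $(1-\gamma)/2\le\theta\le1$, and then apply the return rule.

The proofs of Lemmas 3.2 and 3.3 apply, with constants depending on $\gamma$. They give a periodic solution of (2) that is continuous in $\theta$ and satisfies all the other inequalities (3). Its ratio $s_{k+1}/s_k$ is $\theta(1+o(1))$, so it equals $1-\gamma$ for some $\theta$. The mirror gives tightness for $x$. □

## 4. Analysis of the separating functionals

### 4.1. The symmetric part

Throughout this subsection, $S$ is a symmetric matrix of norm one with the following properties.

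- **(S1)** $S(\hat x,\hat s)\le2^{-h}$ for every path.
- **(S2)** $S(E,E)\ge-2^{-h}$.
- **(S3)** $|S(E_i,E_{i+1}-E_i)|\le2^{-h}$, and $|S(e_k,E_i)|\le2^{-h}$ for inner steps $k$ of round $i$.

We shall derive a contradiction. A vector $\xi$ is *null* if $\|S\xi\|$ is small. We repeatedly use the following fact. If $a\xi\le\text{small}+\ell^{O(1)}\xi^2$ for all real $\xi$ in a fixed interval around zero, then $a$ is small.

The first lemma uses noise.

**Lemma 4.1.** *Let $\xi$ be supported on the inner steps of at most two rounds. Then $S(\xi,\xi)\ge-\ell^{O(1)}4^{-h}\|\xi\|^2$. If $\xi$ lies in one round, has entries $O(1)$, and $S(\xi,\xi)$ is small, then $\xi$ is null.*

**Proof.** We may assume that the entries of $\xi$ are $O(1)$. Take a pulse with coordinates $O(1)$ that is alive, with $x=s$, in the rounds concerned. Adding noise $\pm P\xi$ and applying (S1) gives

$$P\,|S(\xi,\hat s-\hat x)|\le P^2S(\xi,\xi)+\ell^{O(1)}\qquad(0\le P\le2^h).\tag{8}$$

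Taking $P=2^h$ and $\|\xi\|=1$ proves the first claim.

Now let $\xi$ lie in round $i$, with $S(\xi,\xi)$ small. By the first claim and the Cauchy–Schwarz inequality, $S(\xi,e_k)$ is small for every $k$. A suitable $P=2^{\Omega(h)}$ in (8) shows that $S(\xi,\hat s-\hat x)$ is small.

Apply this to the two pulses with tilts $\pm1/2$ in a round $j\ne i$. Their vectors $\hat s-\hat x$ differ by a multiple of $E_j$ of size $\asymp1$. Hence $S(\xi,E_j)$ is small. The case $j=i$ follows from (S3). □

The next lemma is the main estimate, and it is the source of the constant $12/13$.

**Lemma 4.2.** *Every medium vector is null.*

**Proof.** Fix a block in round $i$, number its steps $0,\dots,h$, and put $T_k=e_k+\dots+e_h$. Enter the block by Lemma 3.5, and measure $x$ and $s$ in units of $\sqrt f$.

*Two families of paths.* Call the two variables $a$ and $b$, and let $1\le k\le h$. At each of the steps $0,\dots,k-1$, multiply $a$ by $37/13$, multiply $b$ by $1/13$, and then exchange their names. Since $37/13+1/13=2+12/13$, these are allowed steps of (5). After them, $ab=\rho^k$ and $a\asymp b$.

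Each such step produces the coordinate $2/b$ for $a$ and the coordinate $-1/a$ for $b$. Write $U_k/b$ and $V_k/a$ for the vectors of coordinates, on the steps $0,\dots,k-1$, of the variables now called $a$ and $b$. Then $U_0=V_0=0$ and

$$U_{k+1}=\tfrac{37}{13}(V_k-e_k),\qquad V_{k+1}=\tfrac1{13}(U_k+2e_k).\tag{9}$$

We finish the block in two ways, and end the segment there.

(i) Keep $a$ fixed on the remaining short steps. At the medium step increase $a$ by an absolute constant $c_0>0$ with $c_0b\le1/8$. Up to $O(1)$ multiples of $e_h$, the coordinates in the block are $U_k/b$ and $(V_k+T_k)/a$, with $a$ and $b$ taken before step $k$.

(ii) Keep $a/b$ fixed. The coordinates in the block are $(U_k+Z_k)/b$ and $(V_k+Z_k)/a$, where

$$Z_k=\tfrac12\sum_{l=k}^hd_le_l,\qquad d_l=v_k/v_l.$$

By (6), $1/2\le d_l\le1$ and $0\le d_l-d_h\le\rho^{l-k}$.

In both cases the variables leave the block with values between $\Omega(1)$ and $O(\rho^{-k/2})$. The vectors just listed have entries $O(\rho^{-k/2})$. By Lemmas 3.4 and 3.5, the rest of each coordinate vector has the following form, up to negligible errors.

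**(R)** The remainder of $\hat s$ is a combination of medium vectors. The remainder of $\hat x$ is a combination of medium vectors, block vectors and $g_i$. All coefficients are $O(\rho^{-k/4})$.

By Lemma 4.1, adding $\ell^{O(1)}4^{-h}$ times the identity makes $S$ positive semidefinite on the block. Denote the resulting form by $\langle\cdot,\cdot\rangle$ and its seminorm by $|\cdot|$. Multiplying (S1) by $\rho^k$ and using $\|S\|=1$, we obtain

$$\langle U_k,V_k+T_k\rangle\le\eta_k,\qquad\langle U_k+Z_k,V_k+Z_k\rangle\le\eta_k,\qquad\eta_k=\ell^{O(1)}\rho^{k/4}.\tag{10}$$

*A Lyapunov function.* Put $W_{-2}=W_{-1}=T_0/(1-\rho)$, and define

$$W_k=T_k+\rho W_{k-2},\qquad D_k=W_k-W_{k-1}.$$

Then $D_{-1}=D_0=0$ and $e_k=\rho D_{k-1}-D_{k+1}$ for $0\le k<h$. Induction using (9) gives

$$U_k=\tfrac{37}{13}\big(D_k-\tfrac2{13}D_{k-1}\big),\qquad V_k=\rho D_{k-1}-\tfrac2{13}D_k,$$

and therefore

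$$V_k+T_k=(1-\rho)\big(W_k+\tfrac1{12}D_k+\tfrac{37}{66}D_{k-1}\big).$$

Put $\Phi_k=|W_k|^2-\frac2{13}|W_{k-1}|^2$. Expanding, we find that $\langle U_k,V_k+T_k\rangle$ is a fixed positive multiple of

$$\Phi_k-\Phi_{k-1}+\tfrac76|D_k|^2-\tfrac{140}{429}|D_{k-1}|^2+\tfrac{26}{33}\langle D_k,D_{k-1}\rangle.$$

The last term is at least $-\frac{13}{33}(|D_k|^2+|D_{k-1}|^2)$. Moreover, $\frac76-\frac{13}{33}=\frac34+\frac1{44}$ and $\frac{140}{429}+\frac{13}{33}<\frac34$. Hence $L_k=\Phi_k+\frac34|D_k|^2$ satisfies

$$L_k-L_{k-1}+\tfrac1{44}|D_k|^2\le C\,\langle U_k,V_k+T_k\rangle\tag{11}$$

with an absolute constant $C>0$. Also $L_k\ge0$, because $|W_{k-1}|^2\le2|W_k|^2+2|D_k|^2$.

*Exponential decay.* The second inequality in (10) gives $|Z_k|\le|U_k|+|V_k|+\sqrt{\eta_k}$. We also have $d_hT_k=2Z_k-\sum_{l=k}^{h-1}(d_l-d_h)e_l$. Expressing $U_k$, $V_k$ and the $e_l$ through the $D_l$, we obtain

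$$|T_k|^2+L_k=O\Big(\eta_k+\sum_{l=k-1}^h\rho^{\,l-k}|D_l|^2\Big).\tag{12}$$

Multiply (11) by $\beta^k$, where $1<\beta<\rho^{-1/4}$, and sum over $1\le k\le h$. Since $L_h\ge0$ and $L_0\le\ell^{O(1)}$,

$$\tfrac1{44}\sum_{k=1}^h\beta^k|D_k|^2\le\ell^{O(1)}+(\beta-1)\sum_{k=1}^{h-1}\beta^kL_k.$$

By (12), the last sum is at most $\ell^{O(1)}+O(\sum_k\beta^k|D_k|^2)$. Choose the absolute constant $\beta$ close enough to one that this term is absorbed on the left. Then $\sum_k\beta^k|D_k|^2\le\ell^{O(1)}$.

Now (12) with $k=h$ gives $|e_h|^2\le\ell^{O(1)}\beta^{-h}$. By Lemma 4.1, $e_h$ is null. □

We next pass from medium steps to whole blocks.

**Lemma 4.3.** *Every block vector is null, and $S(g_i,e_k)$ is small for every inner step $k$ of round $i$.*

**Proof.** Take a descent in round $i$, possibly modified by (D1). Up to a negligible error, its vector $\hat s$ is a combination of medium vectors, so it is null. Applying (D2) and (S1) gives

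$$\xi\,S(\hat x,e_k)\le\text{small}+\ell^{O(1)}\xi^2.$$

Thus $S(\hat x,e_k)$ is small for every inner step $k$ of round $i$.

Subtract these conclusions for the descents with and without (D1). We find that $S(T,e_k)$ is small for each block vector $T$ of round $i$. Hence $S(T,T)$ is small, and $T$ is null by Lemma 4.1.

This holds in every round, so the inner part of $\hat x$ is null. Its round part is a multiple of $g_i$ of size $\asymp1$, which proves the second claim. □

A second use of (11) now covers the short steps.

**Lemma 4.4.** *Every $e_k$ is null.*

**Proof.** Consider the paths (i) in the proof of Lemma 4.2. By (R) and Lemmas 4.2 and 4.3, their remainders contribute only a small amount to $\rho^kS(\hat x,\hat s)$. So the right-hand side of (11) has a small upper bound.

The number $L_0$ is small, because $T_0$ is a block vector. Summing (11) shows that every $|D_k|$ is small. Hence every $|e_k|$ is small, and Lemma 4.1 applies. □

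It remains to treat the round coordinates.

**Lemma 4.5.** *All numbers $S(E_j,E_k)$ are small.*

**Proof.** Let $t=(t_1,t_2,t_3)$ be within $2h+1$ of $(i+1,\,i+60\ell,\,i+80\ell)$ in each entry. Consider the following random pulse.

- It is born in round $t_1$.
- At the ends of rounds $t_2,t_2+2,\dots,t_2+2h-2$, it makes moves $\pm1/2$ with independent uniform signs.
- From the end of round $t_3-1$, it makes $2h$ consecutive moves $-1/2,1/2,-1/2,\dots$. Then the segment ends.

We divide its coordinates by its initial round coordinate, which is $\asymp1$.

Let $Z$ take values in $\{0,2,\dots,2h\}$, with $\Pr(Z\ge2m)=(3/4)^m$ for $m\le h$. A random move preserves the means of $x$ and $s$ and multiplies their product by $3/4$. Each pair of final moves multiplies both variables by $3/4$. Therefore, for rounds $j\le k$, the mean of $(x_js_k+x_ks_j)/2$ is, up to a small error,

$$\mathbf 1[t_1\le j]\ \Pr(t_2+Z\ge j)\ \Pr(t_3+Z\ge k).\tag{13}$$

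Let $Q(t)$ be the inner product of $S$ with the symmetric matrix whose round entries are (13). The inner coordinates of the pulse are $O(1)$, and its round coordinates are positive with means $O(1)$. So Lemma 4.4 and (S1) give a small upper bound on $Q(t)$.

*A mixture with constant entries.* Choose $t_1=i+1+Z_1+\iota_1$, $t_2=i+60\ell+\iota_2$ and $t_3=i+80\ell+\iota_3$. Here the $Z_m$ are copies of $Z$, the $\iota_m$ are uniform on $\{0,1\}$, and all are independent. Put

$$P=t_3+Z_3-t_1+1,\qquad R=t_3+Z_3-t_2-Z_2.$$

The expected sum of (13) over pairs with $k-j=d$ is

$$\phi(d)=\mathbb E(P-d)_+-\mathbb E(R-d)_+.$$

The variables $N-P$ and $R$ have the same distribution. Hence, for $0<d<N$,

$$\phi(d)+\phi(N-d)=\mathbb EP-\mathbb ER=60\ell=\phi(0).$$

Summing over all $N$ values of $i$ gives $\sum_i\mathbb E\,Q(t)=60\ell\,S(E,E)$.

By (S2), this sum is bounded below by a small quantity. Every $Q(t)$ has a small upper bound, and each triple with $Z_1=0$ has probability at least $1/32$. So $|Q(t)|$ is small for all these triples.

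*First-order conditions.* For such a triple, let $\chi$ be the sign of the first random move. Add the tilt $\chi\xi$ in a round $j$ with $t_1<j<t_2$. Up to small errors, the mean of $S(\hat x,\hat s)$ becomes

$$Q(t)-\xi\,S(E_j,y)+O(\ell^{O(1)}\xi^2),\qquad y=\sum_{k>t_2}\Pr(t_3+Z\ge k)\,E_k.$$

Thus $S(E_j,y)$ is small. Subtracting for the two values of $t_2$ shows that $S(E_j,E_{i+60\ell+1})$ is small whenever $i+1<j<i+60\ell$. This covers all pairs of rounds at cyclic distance at least two.

Finally, subtracting the values of $Q$ for the two values of $t_1$ shows that $S(E_j,E_j)+2S(E_j,E_{j+1})$ is small for every $j$. Together with (S3), this covers the remaining entries. □

We summarize the symmetric case.

**Proposition 4.6.** *If $\tau$ is a sufficiently small absolute constant and $h$ is large, then no symmetric matrix of norm one satisfies (S1)–(S3).*

**Proof.** By Lemmas 4.4 and 4.5, $1=\|S\|\le\ell^{O(1)}2^{-\Omega(h)}$, with constants independent of $\tau$. Since $\ell\le2^{\tau h}$, this is impossible for small $\tau$ and large $h$. □

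We fix such a $\tau$ from now on.

### 4.2. The skew-symmetric part

Here we only need to show that the paths span all directions.

**Lemma 4.7.** *Let $\delta=2^{-C_2h}$ for a constant $C_2$. Let $A$ be skew-symmetric, with $\|A\|\le1$ and $|A(\hat x,\hat s)|\le2^{O(h)}\delta$ for every path. Then $\|A\|\le2^{O(h)}\delta^{\Omega(1)}$ for large $h$, with constants independent of $C_2$.*

**Proof.** Call a quantity *tiny* if its absolute value is at most $2^{O(h)}\delta^{\Omega(1)}$. If a function is tiny on a fixed interval and has a moderate second derivative, then its first derivative is tiny.

*(a) Different rounds.* Let $k$ be an inner step of round $i$. Take a pulse that is alive in round $i$, with $x=s$ there. Comparing the noises $\pm e_k$ shows that $A(e_k,\hat x+\hat s)$ is tiny.

A tilt $1/2$ in a round $j\ne i$ makes $x/s=3$ in that round. Noise $e_l$ there changes $\hat x+\hat s$ by $2e_l$. Hence $A(e_k,e_l)$ is tiny for inner steps in different rounds.

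Let $y$ be the round part of $\hat x+\hat s$ for a pulse without moves. The tilt alone changes $y$ by $-1/4$ times its part after round $j$. Comparing successive values of $j\ne i$, we find that $A(e_k,E_j)$ is tiny for $j\notin\{i,i+1\}$, and that $A(e_k,E_i+E_{i+1})$ is tiny.

*(b) Inner steps $j<k$ of one round $i$.* Follow a descent up to step $j$, of level $f$, and let $(x_0,s_0)$ be the state there. At step $j$ take $s^+=zs_0$, with $1/2\le z\le1$. Keep $s$ fixed until step $k$, take $\hat s_k=\xi$, and end the segment.

By (a) and Lemma 3.4, only the inner coordinates of round $i$ and the multiple of $g_i$ contribute more than a tiny amount to $A(\hat x,\hat s)$. Their contribution is a rational function $G(z,\xi)$ with moderate derivatives. So $\partial_\xi G(z,0)$ is tiny.

Put $\beta=s_0\sqrt f/\alpha_j=\Omega(1)$. At $\xi=0$, equations (5) and (6) give

$$\hat s_j=\beta(z-1),\qquad\hat x_j=-\beta(x_0/s_0)z+\text{const}.$$

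Earlier coordinates do not depend on $z$, and later coordinates of $\hat x$ are multiples of $1/z$. The ratio $x_k/s_k$ is $-x_0/s_0$ plus a combination of $1/z$ and $1/z^2$. For a vector $u$ independent of $z$,

$$\partial_\xi G(z,0)=A(\hat x,e_k)-\frac{x_k}{s_k}A(e_k,\hat s)+z^{-2}A(u,\hat s).$$

This is a combination of $z,1,z^{-1},z^{-2}$, and the coefficient of $z$ is $-2\beta(x_0/s_0)A(e_j,e_k)$. Interpolation at four fixed values of $z$ shows that $A(e_j,e_k)$ is tiny.

*(c) The remaining mixed entries.* For a descent in round $i$, parts (a) and (b) show that $A(g_i,\hat s)$ is tiny. The same holds after (D2), so $A(g_i,e_k)$ is tiny for every inner step $k$ of round $i$. By (a), $A(e_k,E_{i+1})$ is tiny, and then so is $A(e_k,E_i)$.

*(d) Round entries.* Differentiate with respect to a tilt in round $j$. This shows that $A(E_j,y)$ is tiny for a pulse without moves. Compare two normalized pulses that are born in rounds $m$ and $m+1$ and end in the same round. We find that $A(E_j,E_m)$ is tiny whenever the cyclic distance of $j$ and $m$ is at least two.

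For a tilt $p$ in round $j$, the odd part in $p$ of the normalized value $A(\hat x,\hat s)$ is now

$$-2p\,A(E_{j-1},E_j)+2p(1-p^2)\,A(E_j,E_{j+1}),$$

up to a tiny error. Taking $p=1/4$ and $p=1/2$ covers the adjacent entries. □

## 5. Lower complexity bound

Let $\gamma>12/13$. Let $\mathcal Y$ be the set of sums $F+F'$, where $F$ belongs to the orbit of a path and $F'$ to the orbit of a mirror of a path. By Lemmas 3.1–3.3, $\mathcal Y$ is a path-connected subset of $\mathcal V$, and its elements have moderate norm.

The following proposition verifies the remaining hypothesis of Lemma 2.2.

**Proposition 5.1.** *There is an absolute constant $C_2$ such that, for large $h$ and every $H\in\mathcal V$ of norm one,*

$$\sup_{Y\in\mathcal Y}\langle H,Y\rangle\ge\delta:=2^{-C_2h}.$$

**Proof.** Suppose that $H$ violates this bound. Write $H=S+A$, with $S$ symmetric and $A$ skew-symmetric, and put $m_0=S(E,E)/(\sigma J^2)$.

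For the rest path, $\hat s$ is negligible. Pair any path with the mirror of the rest path, and pair its mirror with the rest path. This gives

$$S(\hat x,\hat s)+|A(\hat x,\hat s)|\le2m_0+2\delta\qquad\text{for every path}.\tag{14}$$

Pairing the rest path with its own mirror gives $m_0\ge-\delta$.

Suppose that $\|S\|\ge8^h\delta$. Since $|m_0|\le N\|S\|/(\sigma4^h)$, inequality (14) gives (S1) for $S/\|S\|$. The bound $m_0\ge-\delta$ gives (S2), and Lemma 3.1 gives (S3). This contradicts Proposition 4.6.

Hence $\|S\|<8^h\delta$, and (14) gives $|A(\hat x,\hat s)|\le2^{O(h)}\delta$ for every path. By Lemma 4.7, $1=\|H\|\le2^{O(h)}\delta^{\Omega(1)}$. This is false when $C_2$ is large enough. □

We can now prove the main result.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $12/13<\gamma<1$ and $0<\sigma<1$, and let $n$ be sufficiently large in terms of $\gamma$ and $\sigma$. Then there are an LP (1) with $n$ variables and real data, and a strictly feasible starting point, such that Algorithm 2.1 in exact arithmetic satisfies*

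$$\alpha_k\le2^{-n^c}\qquad\text{and}\qquad x_i^ks_i^k\ge2^{-n}\,\frac{(\mathbf x^k)^T\mathbf s^k}{n}$$

*for all $k\ge0$ and all $i$. Consequently, for every $0<\epsilon<(\mathbf x^0)^T\mathbf s^0$, it performs at least*

$$\frac12\,2^{n^c}\log\frac{(\mathbf x^0)^T\mathbf s^0}{\epsilon}$$

*iterations. The same holds with separate primal and dual step lengths.*

**Proof.** Take the $2K$ orbits of Lemma 3.6, and let $-b\in\mathcal V$ be the sum of their matrices. The numbers $\|b\|$, $1/\delta$, $\dim\mathcal V\le K^2$ and $\sup_{Y\in\mathcal Y}\|Y\|$ are all moderate.

By Proposition 5.1 and Lemma 2.2, $b$ is a sum of $\nu$ elements of $\mathcal Y$ for every $\nu$ above a moderate threshold. This gives $2\nu+2K$ orbits satisfying (4). The constant orbit $(x,s)=(1/\sigma,1)$ has $F=0$ and can be added to change the parity. Thus, for an absolute constant $C_3$, the hypotheses of Lemma 2.1 can be met for every $n\ge2^{C_3h}$.

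Given $n$, take the largest such $h$. Then $\ell\ge n^{\tau/C_3}/4$. With $c=\tau/(2C_3)$ and $n$ large,

$$\alpha_k\le\omega=2^{2h-\ell}\le2^{-n^c}.$$

Every product in every orbit is at least $\min_k\alpha_k\ge2^{-2\ell-O(h)}$ times a positive constant depending on $\gamma$. Since $3\ell\le K\le n$, Lemma 2.1 gives the stated bound on the products.

Finally, each iteration lowers the logarithm of the gap by $-\log\lambda_k\le2\alpha_k$. This gives the iteration bound. □

The instances are LCPs with skew-symmetric matrices. So the bound for common step lengths holds in the class of $P_*(\kappa)$-LCPs for every $\kappa\ge0$.

## 6. Conclusions and further research

We studied the feasible primal-dual Newton method with fixed centering and a fixed step fraction above $12/13$. On LPs with real data, it can need exponentially many iterations for every halving of the gap. A potential-based line search along the same direction is polynomial from the same starting point. A polynomial analysis from general interior points therefore needs some safeguard beyond the fixed-fraction ratio test.

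Several questions remain open here. Our starting points are exponentially far from the central path, and we do not know whether the same behaviour can be reached from a central point. The proof is non-constructive, so it gives neither instances of polynomial bit length nor stability under rounding. The threshold $12/13$ comes from Lemma 4.2 and need not be sharp. Finally, a predictor direction points straight at the optimum on our instances. Predictor-corrector methods, adaptive centering and other AET functions would need further constructions.
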